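# Global Exact Convergence and a Sharp Time-Scale Threshold for Distributed SCAD-Regularized Neurodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-time-scale multi-agent system of Li, Guo, and Meng for least squares regularized by the smoothly clipped absolute deviation (SCAD) penalty. Their convergence theorem is local, requires a mollified penalty, and reaches only a neighborhood of an equilibrium. We prove that, below an explicit threshold on the ratio of the time scales, every trajectory converges to an exact consensus stationary point, for arbitrary data and on every connected graph. The threshold is independent of the mollification width and covers the unsmoothed penalty, for which convergence is always exponential. For the mollified system, strict saddles are avoided from almost every initial state, and the worst-case critical ratio is determined to leading order, including its constant. Above that ratio, almost every trajectory can fail to converge even when the objective is strongly convex.

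## I. Introduction

Sparse least squares is a basic model in signal recovery and identification. When the measurements are spread over a network, the agents must agree on an estimate by communicating with their neighbors. The $\ell_1$ penalty [1] makes this a convex problem, but shrinks large coefficients. The SCAD penalty [2] avoids this shrinkage. Its price is an objective that is nonsmooth, nonconvex, and, for underdetermined data, noncoercive.

Several discrete-time methods address nonconvexity. Primal–dual methods for smooth costs are analyzed in [3], [4], and their avoidance of strict saddles in [5]. Zhang and Luo [6], [7] handle polyhedral constraints by means of an auxiliary proximal variable and a dual error bound. Wang et al. [8] extend this approach to a distributed momentum method whose limit points are stationary. Chen, Cao, and Scutari [9] use the Kurdyka–Łojasiewicz (KL) inequality to prove linear convergence of proximal gradient tracking, with SCAD least squares among their examples. Their analysis uses a prescribed tracker initialization and a sufficiently contractive mixing matrix.

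In continuous time, KL convergence is known for centralized damped systems with a smooth potential [10] or a proximal map [11]. Distributed subgradient flows with time-varying gains are studied in [12], and a first-order primal–dual flow with nonconvex local costs in [13]. Among neurodynamic methods, [14] proves convergence of momentum systems to local solutions, and [15] gives global exponential certificates for convex quadratic costs.

The closest work is that of Li, Guo, and Meng [16]. They mollify SCAD at width $\varepsilon>0$ and propose a momentum primal–dual system with time scales $\epsilon_1\ll\epsilon_2$. Their Theorem 3 starts near a minimizer whose nonzero entries lie in the flat part of the penalty, and asserts exponential convergence to an $O(\sqrt{\epsilon_1})$-neighborhood. It does not address exact convergence, distant initial states, the unsmoothed penalty, or how much time-scale separation is necessary.

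We treat these four questions for the same system. Let $\kappa=\epsilon_1/\epsilon_2$. The contributions are as follows.

1. Under an explicit bound on $\kappa$ that is independent of $\varepsilon\ge0$, every trajectory converges to an equilibrium (Theorem 1). No boundedness, rank, signal-strength, or second-order assumption is made. Near the minimizers considered in [16], convergence is exponential and has no residual (Corollary 1).

2. For the original SCAD penalty, every solution of the resulting differential inclusion converges exponentially, at a rate independent of the initial state. The agents use neither smoothing nor a proximal map.

3. For each fixed $0<\varepsilon<(a-1)\lambda/2$, the critical ratio for convergence on all data with $\max_i\|A_i\|^2\le\ell$ is
$$\kappa_c(\ell)=\frac{N(a-1)\eta\lambda_2^2}{\ell}\bigl(1+O(1/\ell)\bigr),\qquad \ell\to\infty,$$
on every connected graph (Corollary 3). Here $N$ is the number of agents, $\lambda$ and $a$ are the SCAD parameters, $\eta$ is the damping, and $\lambda_2$ is the algebraic connectivity. For $\varepsilon=0$, the order $1/\ell$ is also sharp.

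Section II fixes the notation. Section III presents the system and two estimates. Section IV proves convergence, Section V proves sharpness, and Section VI concludes.

## II. Problem Description and Preliminaries

Fix $\lambda>0$ and $a>2$. The SCAD penalty is the even continuous function with $p_\lambda(0)=0$ and
$$p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\},\qquad t>0.$$
For $\varepsilon>0$, let $\rho_\varepsilon$ be the probability density proportional to $\exp\bigl(1/((t/\varepsilon)^2-1)\bigr)$ on $(-\varepsilon,\varepsilon)$. As in [16], put $p_\lambda^\varepsilon(t)=\int_0^t\rho_\varepsilon*p_\lambda'$. We also allow $\varepsilon=0$, with $p_\lambda^0=p_\lambda$. The problem is
$$\min_{\xi\in\mathbb R^n}\ F(\xi)=\tfrac12\|A\xi-b\|^2+\sum_{j=1}^n p_\lambda^\varepsilon(\xi_j).\tag{1}$$

The rows of $(A,b)$ are split into blocks $(A_i,b_i)$ among $N\ge2$ agents, and $\ell\ge\max_i\|A_i\|^2$. The communication graph is undirected and connected. Its Laplacian $L$ has smallest positive eigenvalue $\lambda_2$.

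Write $\mathcal L=L\otimes I_n$, $[\xi]=\mathbf 1_N\otimes\xi$, and $\|v\|_S^2=v^{\mathsf T}Sv$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{Nn}$ onto $\{x:\sum_ix_i=0\}$. With $\phi=p_\lambda^\varepsilon/N$, define
$$R(x)=\sum_{i,j}\phi(x_{ij}),\qquad \Phi(x)=\tfrac12\sum_i\|A_ix_i-b_i\|^2+R(x).$$
Thus $\Phi([\xi])=F(\xi)$. Put $H_i=A_i^{\mathsf T}A_i$ and $H=\operatorname{diag}(H_i)$.

The functions $\phi,R,\Phi,F$ become convex after adding a quadratic. Their Clarke and limiting subdifferentials therefore coincide, and are denoted by $\partial$. Along an absolutely continuous curve, $(\Phi(x))'=\langle g,x'\rangle$ for all $g\in\partial\Phi(x)$ at almost every time, and likewise for $F$. This follows by applying the subgradient inequality to forward and backward differences.

We also use Samuelson's inequality, an immediate consequence of Cauchy–Schwarz:
$$\sum_{i=1}^Nd_i=0\quad\Longrightarrow\quad Nd_k^2\le(N-1)\sum_{i=1}^Nd_i^2\quad\text{for all }k.\tag{2}$$

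## III. SCAD Geometry and the Neurodynamic System

Let $\nu=1/(N(a-1))$. For every $\varepsilon\ge0$, the function $\phi$ is $\lambda/N$-Lipschitz and constant on $\{|t|\ge a\lambda+\varepsilon\}$, and $\phi(t)+\nu t^2/2$ is convex. In particular, $F$ is bounded below.

For $\varepsilon=0$, we have $\phi(t)=\lambda|t|/N-h(t)$, where $h$ is convex and $h'$ is $\nu$-Lipschitz. For $\varepsilon>0$, the identity $N\phi''=\rho_\varepsilon'*p_\lambda'$ gives $|\phi''|\le2\lambda\rho_\varepsilon(0)/N$ and $\phi''(0)>0$.

Given a damping coefficient $\eta>0$, set
$$\theta=4\eta+2\nu,\qquad q=\theta-\nu,\qquad
\Lambda=\begin{cases}2\lambda\rho_\varepsilon(0)/N,&\varepsilon>0,\\ 2\sqrt N(\ell+\theta),&\varepsilon=0.\end{cases}$$
Note that $q\ge\max\{4\eta,\theta/2\}$.

We first show that the KL inequality is uniform near each level of $F$, although the level sets may be unbounded. Call $\varphi:[0,\tau)\to[0,\infty)$ *desingularizing* if it is continuous and concave, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,\tau)$.

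**Lemma 1.** *For every $F_0\in\mathbb R$ there are $\tau>0$ and a desingularizing $\varphi$ such that*
$$\varphi'(F(\xi)-F_0)\operatorname{dist}(0,\partial F(\xi))\ge1\tag{3}$$
*for all $\xi\in\mathbb R^n$ with $F_0<F(\xi)<F_0+\tau$. If $\varepsilon=0$, then $\varphi(t)$ can be taken to be a multiple of $\sqrt t$.*

*Proof.* We start from the local statement, in which $\xi$ is restricted to a neighborhood of a given point of $\{F=F_0\}$. For $\varepsilon=0$, it holds with a square root by [17, Sec. 5.2].

The local statement also holds for every continuous function definable in an o-minimal structure [18], [19]. The Pfaffian closure of the real field is o-minimal, defines $\exp$, and contains the primitives of its continuous univariate functions [20]. For $\varepsilon>0$,
$$\phi''=(2\lambda/N)\rho_\varepsilon-\nu\,\rho_\varepsilon*\mathbf 1_{\{\lambda<|t|<a\lambda\}}$$
is a linear combination of $\rho_\varepsilon$ and translates of its primitive. Hence $F$ is definable in that structure.

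Now let $F(\xi)\le F_0+1$, which bounds $\|A\xi\|$. Put $r_0=a\lambda+\varepsilon+1$ and consider the linear system
$$A\tilde\xi=A\xi,\qquad \tilde\xi_j=\xi_j\ \text{ if }|\xi_j|<r_0,\qquad \operatorname{sign}(\xi_j)\tilde\xi_j\ge r_0\ \text{ otherwise}.$$
It is solved by $\xi$, and every solution has the same value and subdifferential of $F$ as $\xi$.

By Hoffman's bound [21], the distance from $0$ to the solution set is at most the constraint violation at $0$ times a constant depending only on the coefficient matrix. The violation is bounded, and at most $3^n$ matrices occur. Thus some solution lies in a closed ball $\mathcal B$ independent of $\xi$, and it suffices to prove (3) on $\mathcal B$.

Cover $\mathcal B\cap\{F=F_0\}$ by finitely many open neighborhoods from the local statement. By compactness, they cover $\mathcal B\cap\{F_0<F<F_0+\tau\}$ for small $\tau$. The sum of their desingularizing functions satisfies (3). If the cover is empty, the claim is vacuous. ∎

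The system of [16], extended to include $\varepsilon=0$, has state $z=(m,x,\omega)\in\mathbb R^{3Nn}$ and reads
$$\begin{aligned}
\epsilon_1\dot m&\in-\eta m-\partial\Phi(x)-\mathcal L(\omega+x),\\
\epsilon_2\dot x&=m,\\
\epsilon_1\dot\omega&=\mathcal L(m+x).
\end{aligned}\tag{4}$$
A *trajectory* is a locally absolutely continuous solution on $[0,\infty)$. The right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Hence a trajectory exists from every initial state [22]. It is unique and smooth if $\varepsilon>0$. Uniqueness is not needed when $\varepsilon=0$.

The equilibria are the points $(0,[\xi^*],\omega^*)$ with $-\mathcal L\omega^*\in\partial\Phi([\xi^*])$. Such an $\omega^*$ exists exactly when $0\in\partial F(\xi^*)$. The limit of a convergent trajectory is an equilibrium: average (4) over $[t,t+1]$, and use upper semicontinuity and convexity of the right-hand side.

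From now on, a prime on a function of time denotes differentiation in $s=t/\epsilon_2$. Define
$$B=\mathcal L^2/\kappa,\qquad K=\mathcal L+B,\qquad \beta=\lambda_2^2/\kappa,\qquad u=\mathcal L\omega-Bx.$$
Then $K\succeq B\succeq\beta\Pi$ and $\sum_iu_i=0$. With $\mathcal A(x,u)=\Phi(x)+\frac12\|x\|_K^2+\langle u,x\rangle$, system (4) gives
$$x'=m,\qquad -\kappa m'-\eta m\in\partial_x\mathcal A(x,u),\qquad u'=Bx.\tag{5}$$
The energy $E=\frac\kappa2\|m\|^2+\mathcal A(x,u)$ therefore satisfies
$$E'=-\eta\|m\|^2+\|x\|_B^2\quad\text{a.e.}\tag{6}$$

To compensate for the positive term without using smoothness, fix a state and define
$$\Theta(v)=\mathcal A(v,u)+\tfrac\theta2\|v-x\|^2.$$
The function $\Theta-\frac12\|\cdot\|_{B+qI}^2$ is convex. Let $y$ minimize $\Theta$ over $\mathbb R^{Nn}$, let $[\xi]$ minimize it over the consensus subspace, and put $\Delta=\Theta([\xi])-\Theta(y)\ge0$. These points are used only in the analysis.

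The next lemma is a dual error bound of the type used in [6], [7]. Its first constant is explicit and independent of $\varepsilon$.

**Lemma 2.** *At every state,*
$$\|y-[\xi]\|^2\le\tfrac32N(1+\ell/\theta)\|\Pi y\|^2,\tag{7}$$
$$\Delta\le\tfrac12\|y\|_K^2+\tfrac12(\ell+\theta+\Lambda)\|y-[\xi]\|^2.\tag{8}$$

*Proof.* Let $g_{ij}\in\partial\phi(y_{ij})$ and $g_j^\circ\in\partial\phi(\xi_j)$ be the subgradients in the two optimality conditions. Summing the condition for $y$ over the agents eliminates $Ky+u$. Subtracting the condition for $\xi$ gives
$$\sum_i\bigl((H_i+\theta I)(y_i-\xi)+g_i-g^\circ\bigr)=0.\tag{9}$$

The map $T=(\partial\phi+\theta\,\mathrm{id})^{-1}$ is single-valued and nondecreasing on $\mathbb R$, and $y_{ij}=T(g_{ij}+\theta y_{ij})$. Hence
$$\chi_j=T\Bigl(\frac1N\sum_i(g_{ij}+\theta y_{ij})\Bigr)$$
lies between $\min_iy_{ij}$ and $\max_iy_{ij}$. With $\bar y=N^{-1}\sum_iy_i$, inequality (2) yields
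$$\|y-[\chi]\|^2=\|\Pi y\|^2+N\|\bar y-\chi\|^2\le N\|\Pi y\|^2.$$

By the definition of $\chi$, there are $\tilde g_j\in\partial\phi(\chi_j)$ for which (9) becomes
$$\sum_iH_i(y_i-\xi)+N(\tilde g-g^\circ)+N\theta(\chi-\xi)=0.$$
Take the inner product with $\chi-\xi$, and write $d=[\chi-\xi]$. Since $\partial\phi+\nu\,\mathrm{id}$ is monotone,
$$q\|d\|^2\le-\langle Hd,y-[\chi]\rangle-\|d\|_H^2\le\tfrac\ell4\|y-[\chi]\|^2.$$
Thus $\|y-[\xi]\|\le\bigl(1+\sqrt{\ell/(2\theta)}\bigr)\sqrt N\|\Pi y\|$. Cauchy–Schwarz gives (7).

For (8), expand the quadratic part of $\Theta$ at $y$:
$$\Delta=\tfrac12\|y-[\xi]\|_{H+K+\theta I}^2+\mathcal R,\qquad
\mathcal R=R([\xi])-R(y)-\langle g,[\xi]-y\rangle.$$
It remains to show that $\mathcal R\le\frac\Lambda2\|y-[\xi]\|^2$. For $\varepsilon>0$, this is Taylor's inequality.

For $\varepsilon=0$, write $g_{ij}=k_{ij}-h'(y_{ij})$ and $g_j^\circ=k_j^\circ-h'(\xi_j)$, where the $k$'s are subgradients of $\lambda|\cdot|/N$. Convexity of $h$ gives
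$$\mathcal R\le\langle v,\xi\rangle,\qquad v=\sum_i(k^\circ-k_i).$$
The map $\theta\,\mathrm{id}-h'$ is $\theta$-Lipschitz, so (9) implies $\|v\|\le\sqrt N(\ell+\theta)\|y-[\xi]\|$. If $v_j\xi_j\ne0$, then $y_{ij}\xi_j\le0$ for some $i$, and for that $i$ we have $|\xi_j|\le|y_{ij}-\xi_j|$. Hence $\langle v,\xi\rangle\le\|v\|\,\|y-[\xi]\|$, as required. ∎

## IV. Convergence Analysis

We use either of the following conditions. The first is uniform in $\varepsilon$, and the second will give the sharp constant.

**(S1)** $\ \varepsilon\ge0$ and
$$\kappa\le\frac\eta{12}\min\Bigl\{1,\ \frac{\lambda_2^2}{N\theta(\theta+\ell)}\Bigr\}.$$

**(S2)** $\ \varepsilon>0$, $\kappa\le\eta/4$, and
$$\kappa(\ell+\Lambda+\theta)\bigl(\nu+6\kappa+2\kappa\Lambda^2/\eta^2\bigr)<\eta\lambda_2^2.$$

Under each condition, we construct locally Lipschitz functions $V$ and $D\ge0$ of the state, a Lipschitz map $x\mapsto\xi\in\mathbb R^n$, and positive constants $C_1,C_2,C_3$ such that
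$$V'\le-D\quad\text{a.e. along every trajectory},\tag{10}$$
$$\tfrac\kappa4\|m\|^2\le V-F(\xi)\le C_1D,\tag{11}$$
$$\operatorname{dist}(0,\partial F(\xi))^2\le C_2D,\qquad \|m\|^2+\|x-[\xi]\|^2\le C_3D.\tag{12}$$

The first construction adapts the potential of Zhang and Luo [6], which combines primal, dual, and proximal values. Here the proximal center is the state itself, and an additional cross term handles the inertia.

**Proposition 1.** *Under (S1), properties (10)–(12) hold with*
$$C_1=7+\frac{\ell+\Lambda}{16\theta},\qquad C_2=5N\theta.$$

*Proof.* Take $y,\xi,\Delta$ from Lemma 2. Set $\delta=x-y$ and $G=\Theta(x)-\Theta(y)$, and define
$$V=E+2\Delta+2\kappa\langle m,\delta\rangle,\qquad
D=\tfrac\eta4\|m\|^2+\tfrac14\|y\|_B^2+G.$$
Strong convexity of $\Theta$, inequality (7), and (S1) give
$$G\ge\tfrac12\|\delta\|_B^2+\tfrac q2\|\delta\|^2,\qquad
\|y-[\xi]\|^2\le\frac\eta{8\theta^2}\|y\|_B^2.\tag{13}$$
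Also, $\kappa\le q/48\le\theta/48$. Multiplying the two bounds in (S1) shows that $\kappa\le\lambda_2$, so $K\preceq2B$.

The conjugate of a strongly convex function has a Lipschitz gradient. Hence $y$ is Lipschitz in $(x,u)$, the point $\xi$ is a Lipschitz function of $x$ alone, and the two optimal values are $C^1$ functions of $(x,u)$. Their derivatives along (5) are
$$(\Theta(y))'=\theta\langle x-y,m\rangle+\langle y,Bx\rangle,\qquad
(\Theta([\xi]))'=\theta\langle x-[\xi],m\rangle.$$
By (6), (13), and Young's inequality,
$$\begin{aligned}
(E+2\Delta)'&=-\eta\|m\|^2+\|\delta\|_B^2-\|y\|_B^2+2\theta\langle y-[\xi],m\rangle\\
&\le-\tfrac{3\eta}4\|m\|^2+\|\delta\|_B^2-\tfrac12\|y\|_B^2.
\end{aligned}\tag{14}$$

Since $-\kappa m'-\eta m\in\partial\Theta(x)$, the strong subgradient inequality gives
$$\begin{aligned}
2\kappa\langle m',\delta\rangle&\le-2G-\|\delta\|_B^2-q\|\delta\|^2-2\eta\langle m,\delta\rangle\\
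&\le-2G-\|\delta\|_B^2+\tfrac\eta4\|m\|^2.
\end{aligned}\tag{15}$$

Next, $\theta x-u-By$ is a subgradient at $y$ of the fixed convex function $\Phi+\frac12\|\cdot\|_{\mathcal L+\theta I}^2$. Monotonicity, applied to difference quotients, gives $\langle\theta m-Bx-By',y'\rangle\ge0$ almost everywhere. Consequently,
$$-\theta\langle m,y'\rangle\le\tfrac14\|x\|_B^2\le\tfrac12\|y\|_B^2+G.$$
Since $\delta'=m-y'$,
$$2\kappa\langle m,\delta'\rangle\le\tfrac\eta6\|m\|^2+\tfrac1{48}\|y\|_B^2+\tfrac1{24}G.\tag{16}$$
Adding (14)–(16) proves (10).

By (13), $\|\delta\|^2\le4G/\theta$ and $\|y-[\xi]\|^2\le\|y\|_B^2/(32\theta)$. Cauchy–Schwarz then gives $\|x-[\xi]\|^2\le5D/\theta$. Since $\theta\sum_i(x_i-\xi)\in\partial F(\xi)$, property (12) follows with $C_2=5N\theta$.

Finally,
$$V-F(\xi)=\tfrac\theta2\|x-[\xi]\|^2+\tfrac\kappa2\|m\|^2+G+\Delta+2\kappa\langle m,\delta\rangle,$$
and $2\kappa|\langle m,\delta\rangle|\le\frac\kappa4\|m\|^2+\frac16G$. This proves the lower bound in (11). Using (8) and $K\preceq2B$, we also obtain
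$$V-F(\xi)\le\tfrac52D+\Bigl(\tfrac{3\kappa}4\|m\|^2+\tfrac76G+\|y\|_B^2\Bigr)+\frac{\ell+\theta+\Lambda}{16\theta}D.$$
The expression in parentheses is at most $4D$, which proves the upper bound. ∎

The second construction adds an energy of the differentiated system, much as successive differences are added to the augmented Lagrangian in [3]. The sharp constant comes from keeping the full Hessian in the dissipation.

**Proposition 2.** *Under (S2), properties (10)–(12) hold with $\xi=N^{-1}\sum_ix_i$.*

*Proof.* Let $e=\Pi x=x-[\xi]$, $w=m'$, and
$$r=\kappa w+\eta m=-\nabla\Phi(x)-Kx-u.$$
These are smooth functions of the state. Put
$$\Gamma=\nabla^2R(x),\qquad J=H+\Gamma+\nu I,\qquad M=\ell+\Lambda+\theta,\qquad\gamma=M/\beta.$$
Then $\|\Gamma\|\le\Lambda$, and
$$0\preceq J\preceq(M-4\eta)I,\qquad \gamma B\succeq M\Pi,\qquad
\gamma\bigl(\nu+6\kappa+2\kappa\Lambda^2/\eta^2\bigr)<\eta.\tag{17}$$
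Define $V=E+W+\gamma Q$, where
$$\begin{aligned}
W&=2\langle r,e\rangle-\kappa\|\Pi m\|^2+\|e\|_K^2-\nu\|e\|^2,\\
Q&=\frac{\|r\|^2+\kappa^2\|w\|^2}{2\eta}+\tfrac12\|e\|_B^2+\frac\kappa\eta\bigl(\|m\|_{H+K}^2+2\langle Be,m\rangle\bigr).
\end{aligned}$$

From $r'=\kappa w'+\eta w=-(H+\Gamma+K)m-Be$, we obtain
$$W'=-2\langle Jm,e\rangle-2\|e\|_B^2+2\eta\|\Pi m\|^2$$
and
$$\begin{aligned}
Q'&=-\kappa\|w\|^2-\frac{2\kappa}\eta\langle w,\Gamma m\rangle-\|m\|_{J+K}^2+\nu\|m\|^2+\frac{2\kappa}\eta\|m\|_B^2\\
&\le-\tfrac\kappa2\|w\|^2+\bigl(\nu+2\kappa\Lambda^2/\eta^2\bigr)\|m\|^2-\|m\|_J^2-\tfrac12\|m\|_B^2.
\end{aligned}$$
By (17), $2\eta\|\Pi m\|^2\le\frac\gamma2\|m\|_B^2$, and
$$-2\langle Jm,e\rangle-\gamma\|m\|_J^2\le\gamma^{-1}\|e\|_J^2\le(1-4\eta/M)\|e\|_B^2.$$
Together with (6) and the last inequality in (17), these estimates prove (10) with
$$D=6\gamma\kappa\|m\|^2+\frac{\gamma\kappa}2\|w\|^2+\frac{4\eta}M\|e\|_B^2.$$

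To prove (11), substitute $u=-r-\nabla\Phi(x)-Kx$ into $\langle u,x\rangle=\langle u,e\rangle$. This gives
$$V=\Phi(x)-\langle\nabla\Phi(x),e\rangle+\tfrac\kappa2\|m\|^2-\kappa\|\Pi m\|^2+\langle r,e\rangle+\tfrac12\|e\|_K^2-\nu\|e\|^2+\gamma Q.\tag{18}$$
The sum of the first two terms differs from $F(\xi)$ by at most $\frac12(\ell+\Lambda)\|e\|^2$. Since $\|m\|_B^2+2\langle Be,m\rangle\ge\frac12\|m\|_B^2-2\|e\|_B^2$ and $\gamma\kappa<\eta/6$,
$$\gamma Q\ge\frac\gamma{2\eta}\|r\|^2+\frac M2\|e\|^2+2\kappa\|\Pi m\|^2-\tfrac13\|e\|_B^2.$$
Moreover,
$$\langle r,e\rangle+\frac\gamma{2\eta}\|r\|^2\ge-\frac\eta{2\gamma}\|e\|^2\ge-\tfrac18\|e\|_B^2.$$
As $M\ge\ell+\Lambda+2\nu$ and $\frac12>\frac13+\frac18$, identity (18) yields $V\ge F(\xi)+\frac\kappa2\|m\|^2$.

The function $D$ dominates a positive multiple of $\|m\|^2+\|w\|^2+\|e\|^2$. Thus (18) also gives the upper bound in (11). Summing the definition of $r$ over the agents gives
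$$\|\nabla F(\xi)\|\le\sqrt N\bigl(\|r\|+(\ell+\Lambda)\|e\|\bigr),$$
and (12) follows. ∎

We now combine these propositions with the finite-length argument of Łojasiewicz and Kurdyka [18]. As in [9], the KL inequality is applied to the objective and is not assumed for the Lyapunov function.

**Theorem 1.** *Suppose that (S1) or (S2) holds.*

1. *Every trajectory of (4) converges to an equilibrium $z^*=(0,[\xi^*],\omega^*)$, and $0\in\partial F(\xi^*)$.*

2. *Suppose that, for some $\mu>0$ and all $\xi$ near $\xi^*$,*
$$\operatorname{dist}(0,\partial F(\xi))^2\ge2\mu\bigl(F(\xi)-F(\xi^*)\bigr).\tag{19}$$
*Then there is a constant $C$, depending on the trajectory, such that*
$$\|z(t)-z^*\|\le C\exp(-\alpha t/\epsilon_2),\qquad t\ge0,\tag{20}$$
*where $\alpha=(2C_1+C_2/\mu)^{-1}$. Under (S1),*
$$\alpha=\Bigl(14+\frac{\ell+\Lambda}{8\theta}+\frac{5N\theta}\mu\Bigr)^{-1}.$$

3. *If $\varepsilon=0$, a single $\mu>0$ satisfies (19) at all stationary points. Hence every trajectory satisfies (20) with the same rate.*

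*Proof.* By (10) and (11), $V$ decreases to a finite limit $V_\infty$. Put $U=V-V_\infty$, so that $\int_s^\infty D\le U(s)$.

We first show that $\int_0^\infty\sqrt D<\infty$. This is immediate if $U$ reaches zero. Otherwise, apply Lemma 1 with $F_0=V_\infty$, and take $s$ large enough that $0<U<\tau$. By (11), either $C_1D\ge U/2$ or
$$U/2<F(\xi)-V_\infty\le U.$$
In the second case, (3), (12), and concavity give $\varphi'(U/2)\sqrt{C_2D}\ge1$. In both cases, $\Psi'(U)\sqrt D\ge1$ for
$$\Psi(U)=2\sqrt{2C_1U}+2\sqrt{C_2}\,\varphi(U/2).$$
Therefore $-\frac d{ds}\Psi(U)\ge\Psi'(U)D\ge\sqrt D$, which proves integrability.

Since $\mathcal Lx=\mathcal L(x-[\xi])$, equations (4) and (12) give
$$\|x'\|+\|\omega'\|\le C\sqrt D.\tag{21}$$
Thus $x$ and $\omega$ converge, and $\xi$ converges to some $\xi^*$. Choose times tending to infinity along which $D\to0$. By (11), (12), and closedness of the graph of $\partial F$,
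$$\lim x=[\xi^*],\qquad0\in\partial F(\xi^*),\qquad F(\xi^*)=V_\infty.$$
Because $F+\frac{N\nu}2\|\cdot\|^2$ is convex, (11) now gives
$$\tfrac\kappa4\|m\|^2\le U+F(\xi^*)-F(\xi)\le U+\tfrac{N\nu}2\|\xi-\xi^*\|^2.\tag{22}$$
Hence $m\to0$, proving item 1.

Under (19), properties (11) and (12) imply, for large $s$,
$$U\le\bigl(C_1+C_2/(2\mu)\bigr)D=D/(2\alpha).$$
Thus $U(s)=O(\exp(-2\alpha s))$. Cauchy–Schwarz gives $\int_s^{s+1}\sqrt D\le\sqrt{U(s)}$. Summing over unit intervals and using (21) proves (20) for $x$ and $\omega$. The Lipschitz dependence of $\xi$ on $x$, together with (22), proves it for $m$.

If $\varepsilon=0$, the graph of $\partial\phi$ is a finite union of segments and half-lines. The stationary set of $F$ is therefore a finite union of polyhedra. By the chain rule, $F$ is constant on each of them. Applying Lemma 1 at these finitely many values proves item 3. ∎

The next corollary covers the minimizers treated in [16]. Its assumptions on $\xi^*$ follow from the hypotheses of Theorem 2 there, including (C2)–(C3).

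**Corollary 1.** *Let $\varepsilon>0$, and suppose that (S1) or (S2) holds. Let $\xi^*$ be a stationary point whose nonzero entries have magnitude at least $a\lambda+\varepsilon$ and correspond to linearly independent columns of $A$. Then $\mu=\frac12\lambda_{\min}(\nabla^2F(\xi^*))$ is positive. Every trajectory starting sufficiently near an equilibrium with primal part $[\xi^*]$ converges to an equilibrium with the same primal part, and satisfies (20) with this $\mu$.*

*Proof.* In $\nabla^2F(\xi^*)=A^{\mathsf T}A+N\operatorname{diag}(\phi''(\xi_j^*))$, the diagonal term vanishes on the support and is positive elsewhere. The rank assumption makes the sum positive definite.

Choose a closed ball around $\xi^*$ on which $\nabla^2F\succeq\mu I$. On this ball, (19) holds and $\xi^*$ is the only stationary point. The minimum $F_{\rm b}$ of $F$ on its boundary exceeds $F(\xi^*)$.

At the given equilibrium, (10) forces $D=0$, so $\xi=\xi^*$ and $V=F(\xi^*)$. For nearby initial states, $\xi$ starts inside the ball and $F(\xi(s))\le V(0)<F_{\rm b}$. Hence $\xi$ stays in the ball, and Theorem 1 applies. ∎

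**Remark 1.** Theorem 3 of [16] assumes that a quantity $\zeta$ is positive. In the notation of that paper, this requires $\eta>l_4=\frac32l_2l_3(1+c_\omega)c_0$. The definitions there give $l_2\ge1+\eta^2$, $l_3\ge\|L\|\ge2$, and $c_0,c_\omega\ge1$. Thus $l_4\ge6(1+\eta^2)>\eta$, so the hypothesis cannot be met with the constants as printed. Condition (S1) can be met for all data and every $\eta>0$. None of our proofs uses that theorem.

**Remark 2.** Condition (S1) does not involve $\lambda$, $\varepsilon$, $b$, or $n$. Replacing $\theta$ by its upper bound $4\eta+2/N$ also removes $a$. A single time-scale ratio therefore guarantees convergence throughout an outer search over $(\lambda,a,\varepsilon)$, such as the search in [16].

## V. Instability and Sharpness of the Time-Scale Threshold

One spectral test gives both saddle avoidance and a converse to Theorem 1. Jacobians and flows in this section refer to the time $s$.

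**Lemma 3.** *Let $z^*=(0,x^*,\omega^*)$ be an equilibrium, with $\Phi$ of class $C^2$ near $x^*$. Define*
$$Z(\sigma)=(\kappa\sigma^2+\eta\sigma)I+\nabla^2\Phi(x^*)+K+B/\sigma.$$
*If $v^{\mathsf T}Z(\sigma)v<0$ for some $v$ and some $\sigma>0$, then the Jacobian at $z^*$ has a positive real eigenvalue.*

*Proof.* The symmetric matrix $Z(\sigma)$ is positive definite for large $\sigma$. By continuity, $Z(\sigma_0)v_0=0$ for some $\sigma_0>0$ and $v_0\ne0$. Substitution shows that
$$\Bigl(\sigma_0v_0,\ v_0,\ \frac{\sigma_0+1}{\kappa\sigma_0}\mathcal Lv_0\Bigr)$$
is an eigenvector with eigenvalue $\sigma_0$. ∎

**Corollary 2.** *Let $\varepsilon>0$, and suppose that (S1) or (S2) holds. For almost every initial state, the limit in Theorem 1 satisfies $\nabla^2F(\xi^*)\succeq0$.*

*Proof.* If $v^{\mathsf T}\nabla^2F(\xi^*)v<0$, then $[v]^{\mathsf T}Z(\sigma)[v]<0$ for small $\sigma>0$. By Lemma 3, the derivative of the time-one map at the limit has an eigenvalue greater than one. For a $C^1$ diffeomorphism, the points whose iterates converge to fixed points with an eigenvalue of modulus greater than one form a null set [23]. ∎

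With insufficient time-scale separation, the same instability can occur at the unique minimizer.

**Theorem 2.** *Fix any connected graph. Suppose that $0\le\varepsilon<(a-1)\lambda/2$, $\ell>(N+1)\nu$, and*
$$\kappa>\frac{\eta\lambda_2^2}{\nu(\ell-N\nu)}.\tag{23}$$
*There are data with $n=2$, one measurement per agent, and $\max_i\|A_i\|^2\le\ell$, such that $F$ is strongly convex and nonconvergent trajectories start from a dense set of initial states. If $\varepsilon>0$, the trajectory fails to converge for almost every initial state.*

*Proof.* Choose $\pi\in\mathbb R^N$ with $L\pi=\lambda_2\pi$ and $\|\pi\|^2=N$. Then $\sum_i\pi_i=0$, and $\pi_i^2\le N-1$ by (2). Put $\ell_0=\ell-N\nu>\nu$. For small $\tau>0$, take the rows
$$A_i=\bigl(\sqrt{\nu+\tau^2}\,\pi_i,\ \sqrt{\ell_0}\bigr).$$
They satisfy $\|A_i\|^2\le\ell$ and
$$A^{\mathsf T}A=N\operatorname{diag}(\nu+\tau^2,\ell_0)\succ N\nu I.$$
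Thus $F$ is strongly convex.

Let both entries of $\xi^*$ equal $(a+1)\lambda/2$. Near this value, $(p_\lambda^\varepsilon)'=p_\lambda'$, because $p_\lambda'$ is affine on $[\lambda,a\lambda]$ and $\rho_\varepsilon$ is even. Since $A^{\mathsf T}$ is onto, we can choose $b$, independently of $\varepsilon$, so that $\xi^*$ is the unique stationary point. Near $[\xi^*]$ we have $\nabla^2\Phi=H-\nu I$.

Take $v_i=(1,-\tau\pi_i)^{\mathsf T}$ and $\sigma=\tau\sqrt{\beta/\eta}$. Then
$$\begin{aligned}
\tfrac1Nv^{\mathsf T}Z(\sigma)v
&=(\kappa\sigma^2+\eta\sigma-\nu)(1+\tau^2)+\bigl(\sqrt{\nu+\tau^2}-\tau\sqrt{\ell_0}\bigr)^2+\tau^2\Bigl(\lambda_2+\beta+\frac\beta\sigma\Bigr)\\
&=2\tau\bigl(\sqrt{\eta\beta}-\sqrt{\nu\ell_0}\bigr)+O(\tau^2).
\end{aligned}$$
By (23), this is negative for small $\tau$. Fix such a $\tau$ and an equilibrium $z^*$. Lemma 3 provides a real left eigenvector $\psi$ of the Jacobian with a positive eigenvalue. Let
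$$\mathcal W=\{z:\langle\psi,z-z^*\rangle=0\}.$$

A convergent trajectory has $x\to[\xi^*]$, so it eventually stays in the region where the system is affine. There, $\langle\psi,z-z^*\rangle$ grows exponentially in modulus unless it is zero. Hence every convergent trajectory eventually lies in $\mathcal W$.

For $\varepsilon>0$, the flow maps $\mathcal X_s^\varepsilon$ are diffeomorphisms. The initial states of convergent trajectories therefore lie in the null set $\bigcup_{k\ge1}(\mathcal X_k^\varepsilon)^{-1}(\mathcal W)$.

For $\varepsilon=0$, we pass to a limit of mollified systems. The data and $\mathcal W$ are the same for all small $\varepsilon$. The mollified vector fields have constant divergence $-\eta Nn/\kappa$ and satisfy a common linear growth bound.

Fix any closed ball $\mathcal O$ of positive radius. For each $k$, the images $\mathcal X_k^\varepsilon(\mathcal O)$ lie in a ball independent of $\varepsilon$, and the Jacobian determinant of $\mathcal X_k^\varepsilon$ is $\exp(-k\eta Nn/\kappa)$. We can thus choose $d_k>0$, independent of $\varepsilon$, such that
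$$\operatorname{vol}\{z\in\mathcal O:\operatorname{dist}(\mathcal X_k^\varepsilon(z),\mathcal W)<d_k\}\le3^{-k}\operatorname{vol}\mathcal O.$$
Since $\sum_{k\ge1}3^{-k}<1$, some trajectory $z^\varepsilon$ starts in $\mathcal O$ and satisfies
$$\operatorname{dist}(z^\varepsilon(k),\mathcal W)\ge d_k\qquad\text{for all }k\ge1.\tag{24}$$

Write $R^\varepsilon$ for $R$ at width $\varepsilon$. Along a sequence $\varepsilon\downarrow0$, these trajectories converge locally uniformly to a curve $z^0$, and the bounded functions $g^\varepsilon=\nabla R^\varepsilon(x^\varepsilon)$ converge weak-$*$ to some $g$. Since $R^\varepsilon\to R^0$ uniformly, the inequalities
$$R^\varepsilon(v)\ge R^\varepsilon(x^\varepsilon)+\langle g^\varepsilon,v-x^\varepsilon\rangle-\tfrac\nu2\|v-x^\varepsilon\|^2$$
pass to the limit almost everywhere, for all $v$ in a countable dense set. Hence $g\in\partial R^0(x^0)$ almost everywhere. Passing to the limit in the integral form of (4) shows that $z^0$ is a trajectory of the unsmoothed system. It starts in $\mathcal O$ and satisfies (24), so it does not converge. ∎

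Fix the graph and $\eta,\lambda,a,\varepsilon$. Define $\kappa_c(\ell)$ as the supremum of the numbers $\bar\kappa$ such that, whenever $0<\kappa<\bar\kappa$, all trajectories converge for all dimensions and all data with $\max_i\|A_i\|^2\le\ell$.

**Corollary 3.** *If $0<\varepsilon<(a-1)\lambda/2$, then*
$$\kappa_c(\ell)=\frac{N(a-1)\eta\lambda_2^2}{\ell}\bigl(1+O(1/\ell)\bigr),\qquad\ell\to\infty.$$
*If $\varepsilon=0$, then*
$$\frac{\eta\lambda_2^2}{12N\theta}\le\liminf_{\ell\to\infty}\ell\kappa_c(\ell)\le\limsup_{\ell\to\infty}\ell\kappa_c(\ell)\le N(a-1)\eta\lambda_2^2.$$

*Proof.* Theorem 2 gives both upper bounds. Theorem 1 under (S1) gives the lower bound for $\varepsilon=0$.

For fixed $\varepsilon>0$, put $\kappa_0=\eta\lambda_2^2/(\nu\ell)$. For large $\ell$ and $\kappa\le\kappa_0$, we have $\kappa\le\eta/4$ and
$$(\ell+\Lambda+\theta)\bigl(\nu+6\kappa+2\kappa\Lambda^2/\eta^2\bigr)\le\nu\ell(1+C/\ell),$$
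with $C$ independent of $\ell$ and $\kappa$. Thus (S2) holds for all $\kappa<\kappa_0/(1+C/\ell)$, and Theorem 1 applies. ∎

## VI. Conclusion

A fixed, explicit separation of time scales makes the neurodynamic system of [16] converge exactly from every initial state. Mollification is not needed, and with the original SCAD penalty the convergence is exponential for all data. In the worst case, the time-scale ratio must decrease like $1/\ell$, and for the mollified system its leading constant is $N(a-1)\eta\lambda_2^2$.

These results concern the continuous-time inner system. The limit is a stationary point and need not be a global minimizer when $F$ is nonconvex. The exact leading constant for the unsmoothed system remains open.

## References

[1] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Roy. Statist. Soc. B*, vol. 58, 1996.

[2] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

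[3] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. ICML*, 2017.

[4] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization," arXiv:1912.12110.

[5] M. Hong, M. Razaviyayn, and J. D. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," in *Proc. ICML*, 2018.

[6] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, vol. 30, 2020.

[7] J. Zhang and Z.-Q. Luo, "A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization," *SIAM J. Optim.*, vol. 32, 2022.

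[8] Z. Wang, J. Zhang, T.-H. Chang, J. Li, and Z.-Q. Luo, "Distributed stochastic consensus optimization with momentum for nonconvex nonsmooth problems," arXiv:2011.05082.

[9] X. Chen, T. Cao, and G. Scutari, "Enhancing convergence of decentralized gradient tracking under the KL property," arXiv:2412.09556.

[10] P. Bégout, J. Bolte, and M. A. Jendoubi, "On damped second-order gradient systems," *J. Differential Equations*, vol. 259, 2015.

[11] R. I. Boţ, E. R. Csetnek, and S. C. László, "Approaching nonsmooth nonconvex minimization through second order proximal-gradient dynamical systems," arXiv:1711.06570.

[12] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed gradient flow: Nonsmoothness, nonconvexity, and saddle point evasion," arXiv:2008.05387.

[13] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196.

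[14] Z. Xia, Y. Liu, K. I. Kou, J. Lu, and W. Gui, "Momentum-based multiagent approaches to distributed nonconvex optimization," *IEEE Trans. Autom. Control*, pp. 3331–3338, 2025.

[15] J. Li, Q. Guo, and D. Meng, "Projection-free gradient tracking neurodynamic for distributed nonnegative sparse optimization," arXiv:2611.07643.

[16] J. Li, Q. Guo, and D. Meng, "A bilevel neurodynamic approach for distributed SCAD-regularized sparse least squares," arXiv:2611.07618.

[17] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[18] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[19] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, vol. 35, 2010.

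[20] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[22] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[23] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.
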